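# Narrowing the band by feedback in min-max predictive control

Claude

*Autonomous unpublished manuscript*

***Abstract*— The inner maximization of min-max predictive control can be solved in time exponential only in the band size of its matrix. This note asks how narrow a linear time-invariant prestabilizing feedback can make that band. With $n$ states, $m$ inputs and $p$ disturbances, dead-beat control generically guarantees $\lceil n/m\rceil$ blocks. If $m\ge p$, one step of memory makes the matrix diagonal for every stabilizable plant. The average worst-case cost then exceeds that of the best feedback by a factor of at most $\pi/2+\varepsilon$. If $m<p\le n$, the narrowest band of a generic plant has $\lceil n/m-n/p\rceil$ blocks or one more, and the best generic guarantee is determined exactly. No bound on the cost is claimed in this second case.**

***Index Terms*— Band matrices; Binary quadratic programming; Dead-beat control; Model predictive control; Min-max techniques.**

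## I. INTRODUCTION

In min-max model predictive control (MPC) with a quadratic cost and box-bounded additive disturbances, each evaluation of the worst case is a binary quadratic program. Alamo, Muñoz de la Peña and Camacho [1] solve it with $2^L$ hypotheses per step when its matrix $M$ has band size $L$. The band is usually obtained by modifying the objective function [2]. It is also observed in [1] that a dead-beat prestabilizing gain produces an exact band.

The band therefore depends on a design choice, and one may ask for the best choice. Dead-beat policies, including the recent one in [3], extinguish each disturbance in as many steps as the controllability index, generically $\lceil n/m\rceil$. This is the narrowest general guarantee for an exact band that we know of. However, a band only requires the responses to distant disturbances to be orthogonal. They need not vanish.

Related ideas exist elsewhere. All-pass closed loops are classical in $H_\infty$ theory [4], [5], and our design for $m\ge p$ is an all-pass embedding built on the Riccati equation of [6]. Diagonal upper bounds of $M$ have been used in min-max MPC [7], whereas here $M$ itself is diagonal. Channel shortening [8] also reduces the memory seen by a dynamic program, by approximate filtering. To our knowledge, the narrowest band attainable by feedback has not been studied.

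The main result concerns $m<p\le n$. Put

$$a=\Big\lfloor\frac np\Big\rfloor,\qquad \bar\ell=\Big\lceil\frac{\max\{n,\ pa+m\}}{m}\Big\rceil-a. \tag{1}$$

For generic plants, the narrowest block band $\ell^*$ over all stabilizing linear time-invariant feedbacks satisfies

$$\Big\lceil\frac nm-\frac np\Big\rceil\le\ell^*\le\bar\ell\le\Big\lceil\frac nm-\frac np\Big\rceil+1 .$$

On a nonempty open set of plants $\bar\ell$ cannot be improved, even by time-varying linear policies over long horizons. In terms of [1], the generic band size falls from $np/m$ to $np/m-n$, up to $O(p)$, and no further.

Sections II and III give the notation and the problem. Section IV contains the designs and the lower bounds. An example follows in Section V, the online burden is discussed in Section VI, and Section VII concludes.

## II. PRELIMINARY NOTATION

The set of vertices of the unit hypercube in $\mathbb R^N$ is $\mathbb B_N=\{-1,1\}^N$. The conjugate transpose is denoted by $^*$, and $|x|_P^2=x^*Px$. For $m\ge p$, $I_{m\times p}$ consists of the first $p$ columns of $I_m$. A matrix $F$ is *cyclic* if $g,Fg,F^2g,\dots$ span the space for some vector $g$. "Almost every" refers to Lebesgue measure.

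## III. PROBLEM FORMULATION

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad \|w_k\|_\infty\le1, \tag{2}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^p$ and $(A,B)$ stabilizable. The stage cost is $c(x,u)=|x|_Q^2+|u|_R^2$ with $Q,R\succ0$. Past disturbances are assumed known, as they are when the state is measured and $D$ has full column rank.

*Definition 1:* A *feedback* is a sequence $U=(U_k)_{k\ge1}$ of $m\times p$ matrices such that $U_k$ and the solution of $X_1=D$, $X_{k+1}=AX_k+BU_k$ are absolutely summable.

These sequences are closed-loop impulse responses. Every stabilizing linear time-invariant controller that is strictly causal in $w$, of any order, defines a feedback.

### A. The min-max cost

The MPC adds corrections $v_0,\dots,v_{N-1}$ to the feedback, against disturbances $w_0,\dots,w_{N-1}$. Both vanish from time $N$ on, and the cost of the remaining free motion is the terminal cost. Thus

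$$J(x,v,w)=\sum_{k\ge0}c(x_k,u_k)=w^TMw+q(x,v)^Tw+J(x,v,0). \tag{3}$$

Block $(k,k')$ of $M$ is $M_{k-k'}$, where $M_{-j}=M_j^T$ and

$$M_j=\sum_{k\ge1}\big(X_k^TQX_{k+j}+U_k^TRU_{k+j}\big),\qquad j\ge0. \tag{4}$$

The symbol $\Phi(s)=\sum_jM_js^j$ is continuous and positive semidefinite on $|s|=1$.

*Definition 2:* The *block band* of a feedback is the least $\ell\ge1$ such that $M_j=0$ for all $j\ge\ell$. Its minimum over all feedbacks is $\ell^*$.

For $N\ge\ell$, the band size of [1] satisfies $p(\ell-2)+2\le L\le p\ell$.

*Definition 3:* The *average worst-case cost* of a feedback is
$$\gamma(U)=\limsup_{N\to\infty}\frac1N\max_{w\in\mathbb B_{pN}}w^TMw .$$

## IV. BAND REDUCTION BY FEEDBACK

All the designs below have the form

$$u_k=Kx_k+\sum_{i=1}^{\ell}Y_iw_{k-i}+v_k, \tag{5}$$

with $A_K=A+BK$ stable. Define $P_K$, $E_K$ and $S_K$ by

$$P_K=Q+K^TRK+A_K^TP_KA_K,\quad E_K=RK+B^TP_KA_K,\quad S_K=R+B^TP_KB .$$

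Expanding both sides gives

$$c(x,Kx+y)+|A_Kx+By|^2_{P_K}=|x|_{P_K}^2+2y^TE_Kx+|y|^2_{S_K}. \tag{6}$$

*Property 1:* Feedback (5) has block band at most $\ell$ if

$$D^TP_K+\sum_{i=1}^{\ell}Y_i^TE_KA_K^{i-1}=0. \tag{7}$$

*Proof:* Put $Y_k=0$ for $k>\ell$. Then $U_k=KX_k+Y_k$ and $X_{k+1}=A_KX_k+BY_k$. For $j\ge\ell$ and $k\ge1$ we have $Y_{k+j}=0$, so the $k$-th term of (4) equals

$$X_k^TP_KX_{k+j}-X_{k+1}^TP_KX_{k+j+1}+Y_k^TE_KA_K^{k-1}X_{j+1}.$$

Summing over $k$ shows that $M_j$ is the left side of (7) multiplied by $X_{j+1}$. ■

### A. At least as many inputs as disturbances

*Algorithm 1:* Diagonalizing feedback for $m\ge p$ and a diagonal $p\times p$ matrix $\Lambda$.

1) Starting from $V=0$, iterate
$$\Sigma=\Lambda-D^TVD,\quad P=V+VD\Sigma^{-1}D^TV,\quad S=R+B^TPB,$$
$$V\leftarrow Q+A^TPA-A^TPBS^{-1}B^TPA .$$
2) With the limit values, put $C=I_{m\times p}\Sigma^{-1/2}D^TV$ and
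$$K=-S^{-1}B^TPA-S^{-1/2}C,\qquad Y_1=S^{-1/2}I_{m\times p}\Sigma^{-1/2}\Lambda .$$

*Property 2:* Let $m\ge p$, and suppose that some feedback has $\Phi(s)\prec\Lambda$ on $|s|=1$. Then Algorithm 1 yields a feedback (5) with $\ell=1$ and $M=\mathrm{diag}(\Lambda,\dots,\Lambda)$. In particular, $\ell^*=1$ for every plant with $m\ge p$.

*Proof:* The appendix shows that the iteration converges, with $V\succ0$ and $\Sigma\succ0$. Completing the square in $K$,

$$Q+K^TRK+A_K^TPA_K=V+C^TC=P .$$

Hence $A_K$ is stable, $P_K=P$, and $E_K=SK+B^TPA=-S^{1/2}C$. Since $D^TVD=\Lambda-\Sigma$,

$$D^TP=\Lambda\Sigma^{-1}D^TV=-Y_1^TE_K,$$

which is (7). Applying (6) with $x=Dw$ and $y=Y_1w$,

$$M_0=Y_1^TSY_1-D^TPD=\Lambda\Sigma^{-1}\Lambda-\Lambda\Sigma^{-1}(\Lambda-\Sigma)=\Lambda .$$

Finally, any sufficiently large multiple of $I$ satisfies the hypothesis on $\Lambda$. ■

This feedback spends control effort to decouple the sampling instants. The next result bounds the loss.

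*Property 3:* Let $\varepsilon>0$.

(a) If $m\ge p$, then for every feedback $U$ there is a feedback $U'$ with diagonal $M$ and $\gamma(U')\le\frac\pi2\gamma(U)+\varepsilon$. If $p=1$, then $\pi/2$ can be replaced by $\pi^2/8$.

(b) For every $\ell$ there is a plant with $m=p=1$ in which some feedback has $\gamma\le8/\pi^2+\varepsilon$, while every feedback of block band at most $\ell$ has $\gamma\ge1-\varepsilon$.

*Proof:* Let $\Phi_N(s)=\sum_{|j|<N}(1-|j|/N)M_js^j$. These Fejér means are positive semidefinite and converge uniformly to $\Phi$.

Nesterov's theorem [9], in dual form, states that every $M\succeq0$ has a diagonal majorant $T\succeq M$ with $\operatorname{tr}T\le\frac\pi2\max_{w\in\mathbb B_{pN}}w^TMw$. Let $\Lambda_N$ be the average of the $N$ diagonal blocks of $T$. Testing $T\succeq M$ on $w_k=s^{-k}z$, with $z\in\mathbb C^p$, gives $\Lambda_N\succeq\Phi_N(s)$. For any $\delta>0$ and large $N$, Property 2 applies to $\Lambda=\Lambda_N+\delta I$ and gives $\gamma(U')=\operatorname{tr}\Lambda$. This proves the first claim.

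For $p=1$, take the square wave $w_k=\operatorname{sign}\cos(\omega k+\theta)$ and average over $\theta$. Its Fourier series gives

$$\frac1N\,\mathbb E\,w^TMw=\sum_{j=1,3,\dots}\frac{8}{\pi^2j^2}\Phi_N(e^{\mathrm ij\omega})\ge\frac8{\pi^2}\Phi_N(e^{\mathrm i\omega}).$$

Thus $\max\Phi\le\frac{\pi^2}8\gamma(U)$, and Property 2 applies again. Part (b) is proved in the appendix. ■

For a scalar disturbance, therefore, no fixed band has a better worst-case ratio than the diagonal. Dead-beat control has no finite ratio. For the scalar plant $A=1/2$, $D=Q=R=1$, it gives $\gamma=1+1/(4B^2)$, whereas $K=0$ gives $\gamma=4$.

### B. Fewer inputs than disturbances

Let $K_0$ be the LQR gain. Write $P_0$, $S_0$ and $F$ for $P_{K_0}$, $S_{K_0}$ and $A_{K_0}$, and recall that $E_{K_0}=0$.

*Assumption 1:* $m<p\le n$, and $F$ is nonsingular and cyclic.

The condition on $F$ holds for almost all $(A,B,Q,R)$. Indeed, $F$ is analytic on the connected open set of admissible data, and it has distinct nonzero eigenvalues for $B=0$ and a suitable stable $A$. A statement holds for *generic plants* if, under Assumption 1, it holds for almost every $D$.

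The number $\bar\ell$ in (1) is the least integer $\ell$ such that

$$m(a+\ell-1)\ge pa\qquad\text{and}\qquad m(a+\ell)\ge n. \tag{8}$$

As $a\ge1$ and $n/p-1<a\le n/p$, it follows that $2\le\bar\ell\le\lceil n/m-n/p\rceil+1$.

*Property 4:* Under Assumption 1, almost every $\Gamma\in\mathbb R^{p\times n}$ can be written as

$$\Gamma=\sum_{i=1}^{\bar\ell}H_i^TCF^{i-1},\qquad C\in\mathbb R^{m\times n},\quad H_i\in\mathbb R^{m\times p}. \tag{9}$$

*Proof:* The argument uses the chain bases of Luenberger's canonical forms [10]. Let $\beta=n-pa$. Put $\mu_t=a+1$ for $t\le\beta$ and $\mu_t=a$ for $\beta<t\le p$. We first show that for almost every $\Gamma$ there are vectors $g_1,\dots,g_m$ such that

(i) $\Gamma F^jg_t=0$ for $0\le j<\mu_t-1$;

(ii) the vectors $F^jg_t$, with $t\le m$ and $0\le j<\mu_t-1+\bar\ell$, span $\mathbb R^n$.

The list in (ii) has $m(a+\bar\ell-1)+\min\{\beta,m\}\ge n$ members, by (8). Choose $\hat g_1,\dots,\hat g_p$ so that the first $m$ satisfy (ii) and $\{F^j\hat g_t:t\le p,\ j<\mu_t\}$ is a basis. Each requirement is Zariski open and is met by suitable powers of $F$ applied to a cyclic vector, so both can be met together.

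Let row $\hat y_t$ of $\hat\Gamma$ be the element of the dual basis that corresponds to $F^{\mu_t-1}\hat g_t$. Then (i) holds for $\hat\Gamma$ and $\hat g$. Moreover, the rows $\hat y_tF^i$, $i<\mu_t$, are independent. To see this, take a nonzero coefficient $(t,i)$ with largest $i$ in a linear combination. Multiplying the combination by $F^{\mu_t-1-i}\hat g_t$ returns exactly that coefficient.

Let $\mathcal O$ be the Zariski open set of matrices $\Gamma$ with this independence property. On $\mathcal O$ the rows of $\Gamma,\dots,\Gamma F^{\mu_t-2}$ are independent. The orthogonal projection $g_t(\Gamma)$ of $\hat g_t$ onto their common kernel is therefore rational in $\Gamma$. These projections satisfy (i) throughout $\mathcal O$. They satisfy (ii) at $\hat\Gamma$, hence almost everywhere.

Now fix such a $\Gamma$ and define the spaces of rows

$$\mathcal W_i=\{y:\ yF^jg_t=0\ \text{ for } t\le m,\ j<\mu_t-1+i\}.$$

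The rows of $\Gamma$ lie in $\mathcal W_0$, and $\mathcal W_{\bar\ell}=0$. The map $\tau_i(y)=(yF^{\mu_t-1+i}g_t)_{t\le m}$ on $\mathcal W_i$ has kernel $\mathcal W_{i+1}$. If $y\in\mathcal W_{i+1}$, then $yF\in\mathcal W_i$ and $\tau_i(yF)=\tau_{i+1}(y)$. Thus the images $\tau_i(\mathcal W_i)$ form a decreasing chain in $\mathbb R^m$.

Take a basis $\{e_r\}$ of $\tau_0(\mathcal W_0)$ adapted to this chain. Let $i_r<\bar\ell$ be the last index whose image contains $e_r$, and pick $c_r\in\mathcal W_{i_r}$ with $\tau_{i_r}(c_r)=e_r$. The rows $c_rF^{i_r-i}$ with $i_r\ge i$ span $\mathcal W_i$ modulo $\mathcal W_{i+1}$. Hence $\mathcal W_0$ lies in the span of the rows $c_rF^j$, $j<\bar\ell$. Taking the $c_r$ as rows of $C$, padded with zeros, gives (9). ■

*Property 5:* For generic plants, some feedback (5) has block band at most $\bar\ell$.

*Proof:* By Property 4 and Sard's theorem, for almost every $D$ the matrix $D^TP_0$ is an attained regular value of the polynomial map of $(C,H)$ in (9).

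Since $E_{K_0}=0$, differentiating the Lyapunov equation shows that $P_K$ has zero derivative at $K_0$. The derivative of $E_K$ there is thus $\delta K\mapsto S_0\,\delta K$. Put $K=K_0+\epsilon S_0^{-1}C$. Then $E_K/\epsilon$ extends analytically to $\epsilon=0$, with value $C$. At $\epsilon=0$ the equation

$$D^TP_K=\sum_{i=1}^{\bar\ell}H_i^T\,(E_K/\epsilon)\,A_K^{i-1}$$

reduces to (9), and it has a solution at which the derivative in $(C,H)$ is onto. The implicit function theorem gives a solution for small $\epsilon\ne0$, with $A_K$ stable. Then $Y_i=-H_i/\epsilon$ satisfies (7). ■

### C. Lower bounds

Define $G=P_0D$, $\tilde B=BS_0^{-1/2}$ and

$$\Pi=P_0^{-1}-FP_0^{-1}F^T-\tilde B\tilde B^T,\qquad Z=\sum_{i\ge0}F^i\,\Pi\,(F^T)^i .$$

Let $M^\circ$ be the symmetric block Toeplitz matrix with blocks $M^\circ_j=G^TF^jZG$ for $j\ge0$, and let $\Phi^\circ$ be its symbol. The next property is the known completion of squares around the noncausal optimum [11], in the form needed here.

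*Property 6:* We have $Z\succ0$. For a square-summable trajectory with $x_0=0$, extended by zero to $k<0$, put $\eta_k=S_0^{1/2}(u_k-K_0x_k)$ and $\lambda_k=\sum_{i\ge0}(F^T)^iGw_{k+i}$. Then

$$\sum_{k\ge0}c(x_k,u_k)=w^TM^\circ w+\sum_{k\in\mathbb Z}|\eta_k+\tilde B^T\lambda_k|^2. \tag{10}$$

For every feedback, $\Phi-\Phi^\circ$ is positive semidefinite and has rank at most $m$ on $|s|=1$.

*Proof:* Identity (6) reads $c(x,u)+|Fx+\tilde B\eta|_{P_0}^2=|x|^2_{P_0}+|\eta|^2$. As $c$ is positive definite, $P_0^{1/2}[FP_0^{-1/2}\ \ \tilde B]$ has norm less than one. Hence $\Pi\succ0$ and $Z\succ0$.

Apply the same identity to the transforms $\hat x=\sum_kx_ks^k$, $\hat u$ and $\hat\eta$ on $|s|=1$. With $\Delta=(I-sF)^{-1}$ we have $\hat x/s=\Delta(\tilde B\hat\eta+D\hat w)$ and $F\hat x+\tilde B\hat\eta=\hat x/s-D\hat w$. Therefore

$$\begin{aligned}c(\hat x,\hat u)&=|\hat\eta|^2+2\operatorname{Re}\hat w^*G^T\Delta(\tilde B\hat\eta+D\hat w)-|D\hat w|^2_{P_0}\\&=|\hat\eta+\tilde B^T\Delta^*G\hat w|^2+\hat w^*G^T\Delta\Pi\Delta^*G\hat w .\end{aligned}$$

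The last matrix is $\Phi^\circ$, and Parseval's identity gives (10). Under a feedback, $\hat\eta$ is an $m\times p$ matrix times $\hat w$, which gives the last claim. ■

The first bound is a parameter count in the spirit of Ledermann's bound in factor analysis [12].

*Property 7:* For generic plants,
$$\ell^*\ge\frac nm-\frac np+\frac{m-1}{2p}.$$

*Proof:* Suppose that a feedback has block band $\ell$. Then $\Psi=\Phi-\Phi^\circ$ is real rational, analytic and positive semidefinite on the unit circle, and of normal rank $r\le m$.

By [13, Theorem 2], such a matrix factors as $\Psi(s)=H(1/s)^TH(s)$. Here $H=\sum_{j\ge0}H_js^j$ is real rational of size $r\times p$, analytic in $|s|\le1$, and has a right inverse $H^+$ analytic in $|s|<1$. (If $r=0$, take $H=0$ and $C=0$ below.)

Write $H^+(1/s)^T=\sum_{i\ge0}\Xi_is^{-i}$. Compare Laurent coefficients in $H(s)=H^+(1/s)^T\Psi(s)$ just outside the unit circle. Since $\Psi_j=-G^TF^jZG$ for $j\ge\ell$,

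$$H_j=CF^jZG\quad(j\ge\ell),\qquad C=-\sum_{i\ge0}\Xi_iG^TF^i. \tag{11}$$

The series converges because $F$ is stable and $\Xi_i$ grows subexponentially. Pad $H$ and $C$ with zeros to $m$ rows. After multiplying both by an orthogonal matrix, $C$ is upper trapezoidal.

Put $H_i'=H_i-CF^iZG$ for $i<\ell$, and $\Omega=\sum_{i\ge0}(F^T)^iC^TCF^i$. For $j\ge\ell$, the equation $\Psi_j=\sum_iH_i^TH_{i+j}$ becomes

$$\Big(G^T(I+Z\Omega)+\sum_{i<\ell}H_i'^TCF^i\Big)F^jZG=0 .$$

As $F$ is cyclic and $ZP_0$ is nonsingular, $(F,ZG)$ is controllable for almost every $D$. As $F$ is nonsingular, the bracket then vanishes. The eigenvalues of $Z\Omega$ are nonnegative, so

$$D^TP_0=-\Big(\sum_{i<\ell}H_i'^TCF^i\Big)(I+Z\Omega)^{-1}. \tag{12}$$

The matrices $F$, $Z$ and $P_0$ do not depend on $D$. The right side of (12) is thus a smooth function of $mn-m(m-1)/2+mp\ell$ real parameters. If this number is less than $pn$, its image has measure zero. ■

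The second bound shows that the guarantee of Property 5 is the best possible.

*Property 8:* For all $m<p\le n$ there is a nonempty open set of data $(A,B,D,Q,R)$, satisfying Assumption 1, on which the following hold.

(a) $\ell^*\ge\bar\ell$.

(b) Fix $r_0$. Let $u_0,\dots,u_{N-1}$ be arbitrary linear functions of $w$. Let the terminal cost be $|x_N|^2_{P_0}$ plus a positive semidefinite form of rank at most $r_0$. If $N$ exceeds a threshold depending only on the data and $r_0$, the resulting $M$ has block band at least $\bar\ell$.

*Proof:* Let $T_h$ have blocks $G^TF^{k-k'}ZG$ for $0\le k,k'<h$, negative powers included. Let $d_h$ be the number of positive eigenvalues of $T_h+T_h^T$.

*The open set.* Take $B=0$, $R=I$, $A=\rho O$ and $Q=(1-\rho^2)I$, with $O$ orthogonal with distinct eigenvalues. Then $P_0=Z=I$ and $F=A$. As $\rho\uparrow1$, $T_h$ tends to the Gram matrix of the rows of $D^TO^k$, $k<h$. Choose $D^T$ in the set $\mathcal O$ of the proof of Property 4, formed with $O$. These rows then have rank $pa$ for $h=a$ and rank $n$ for $h=a+1$.

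Fix $\rho$ close to one. On a neighborhood of these data, Assumption 1 holds, $(G^T,F)$ is observable, $d_a\ge pa$ and $d_{a+1}\ge n$.

*An upper bound on the rank.* Suppose that $M$ has block band at most $\ell=\bar\ell-1$. The matrix $M-M^\circ$ is positive semidefinite and has rank at most $mN+O(1)$. In case (a) this follows from (11), because the outputs of the filter $H$ after time $N+\ell$ depend only on a vector in $\mathbb R^n$. In case (b), continue the trajectory with the LQR gain and use (10). The terms with $k\ge N$ vanish, those with $k<0$ depend only on $\lambda_0$, and the extra terminal term adds rank at most $r_0$.

*A lower bound on the rank.* Select $\nu=\lfloor(N-n)/(h+\ell-1)\rfloor$ time windows of length $h$, followed by one of length $n$, with gaps of $\ell-1$ instants. Let $\mathbf a_r$ and $\mathbf b_r$ stack the matrices $G^TZ(F^T)^{-k}$ and $G^TF^k$ over window $r$. In the corresponding principal submatrix of $M-M^\circ$, block $(r',r)$ is $-\mathbf b_{r'}\mathbf a_r^T$ for $r'>r$.

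Eliminate the windows in order by Schur complements. At every stage, the remaining blocks below the diagonal are

$$-\mathbf b_{r'}\mathbf c_r^T,\qquad \mathbf c_r=\mathbf a_r+\mathbf b_rW,$$

for a common $W\succeq0$. Indeed, $W=0$ initially, and eliminating window $r$ with pivot $\Theta$ adds $\mathbf c_r^T\Theta^\dagger\mathbf c_r$ to $W$, where $\Theta^\dagger$ is the pseudoinverse.

In a positive semidefinite matrix, a diagonal block has at least the rank of any block in its column. Since $\mathbf b_{\nu+1}$ has full column rank,

$$\operatorname{rank}\Theta\ge\operatorname{rank}\mathbf c_r\ge\operatorname{rank}\big(T_h^T+\mathbf b_rW\mathbf b_r^T\big)\ge d_h .$$

The last inequality holds because the quadratic form of that matrix is positive definite on a subspace of dimension $d_h$. The ranks of the pivots add, so $\operatorname{rank}(M-M^\circ)\ge\nu d_h$.

For large $N$ the two bounds give $d_h\le m(h+\ell-1)$. With $h=a$ and $h=a+1$ this yields (8) for $\ell=\bar\ell-1$, a contradiction. ■

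The memory in (5) cannot be dispensed with in general.

*Property 9:* Let $m=1$, $p\ge2$ and $(A,B)$ be controllable. For almost every $D$, the dead-beat gain is the only stabilizing static gain with a finite block band, and that band is $n$.

*Proof:* For a static gain, $M_j=D^TP_KA_K^jD$. Let $\mathcal S$ be the reachable subspace of $(A_K,D)$, and let $\delta$ be the algebraic multiplicity of the eigenvalue zero of $A_K$ on $\mathcal S$. If the band is finite, the columns of $D$ lie in the $P_K$-orthogonal complement of $A_K^n\mathcal S$ in $\mathcal S$. This complement has dimension $\delta$.

By pole placement, the gains with at least $\delta$ poles at zero form an affine space of dimension $n-\delta$. Each $A_K$ is cyclic, so it has finitely many invariant subspaces. The triples $(K,\mathcal S,D)$ therefore lie in a semialgebraic set of dimension at most $n-\delta+p\delta$. This is less than $pn$ unless $\delta=n$, that is, unless $K$ is dead-beat. For that gain $P_KA_K^{n-1}\ne0$, so $M_{n-1}\ne0$ for almost every $D$. ■

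## V. EXAMPLE

Let $n=3$, $m=1$ and $p=2$, so that generically $\ell^*=\bar\ell=2$. Take $Q=I$, $R=1$ and

$$A=\begin{bmatrix}0&1&0\\0&0&1\\1&0&-1\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad D=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix}.$$

The dead-beat gain $K=[-1\ \ 0\ \ 1]$ gives block band three:

$$M_0=\begin{bmatrix}5&2\\2&8\end{bmatrix},\quad M_1=\begin{bmatrix}2&5\\-1&2\end{bmatrix},\quad M_2=\begin{bmatrix}0&2\\0&-1\end{bmatrix}.$$

The matrix $D$ has been chosen so that (7) can be solved with this same $K$. Here

$$D^TP_K=\begin{bmatrix}2&3&-1\\-1&3&5\end{bmatrix},\quad E_K=[-1\ \ {-1}\ \ 1],\quad E_KA_K=[0\ \ {-1}\ \ {-1}],$$

and (7) holds with $Y_1=[2\ \ {-1}]$ and $Y_2=[1\ \ 4]$. The impulse responses $(x_k;u_k)$ become:

| $k$ | first disturbance | second disturbance |
|---|---|---|
| 1 | $(1,1,0;\ 1)$ | $(0,1,1;\ 0)$ |
| 2 | $(1,0,2;\ 2)$ | $(1,1,-1;\ 2)$ |
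| 3 | $(0,2,1;\ 1)$ | $(1,-1,4;\ 3)$ |
| 4 | $(2,1,0;\ -2)$ | $(-1,4,0;\ 1)$ |
| 5 | $(1,0,0;\ -1)$ | $(4,0,0;\ -4)$ |

From (4),

$$M_0=\begin{bmatrix}29&17\\17&86\end{bmatrix},\quad M_1=\begin{bmatrix}11&44\\-2&-8\end{bmatrix},\quad M_2=M_3=M_4=0 .$$

The response lasts five steps instead of three, yet the block band has dropped to two. The cost has increased considerably.

## VI. COMPUTATIONAL EFFICIENCY

For $m\ge p$, Property 2 gives the inner maximum in closed form:

$$\max_{\|w\|_\infty\le1}J(x,v,w)=N\operatorname{tr}\Lambda+\|q(x,v)\|_1+J(x,v,0).$$

Under robust linear constraints, the exact min-max problem for this feedback is therefore a convex quadratic program in $(m+p)N$ variables.

For $m<p$ and generic plants, the algorithm of [1] applies with $L=p\bar\ell$. Table I compares this with the dead-beat guarantee $L=p\lceil n/m\rceil$. In each row, the block band of the proposed feedback is generically minimal by Property 2 or Property 7.

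TABLE I. GUARANTEED BAND SIZES. THE ALGORITHM OF [1] USES $2^L$ HYPOTHESES.

| $n$ | $m$ | $p$ | $L$, dead-beat | $L$, feedback (5) |
|---|---|---|---|---|
| 20 | 1 | 1 | 20 | 1 |
| 20 | 2 | 2 | 20 | 1 |
| 15 | 1 | 2 | 30 | 16 |
| 20 | 2 | 3 | 30 | 12 |
| 27 | 3 | 4 | 36 | 12 |

## VII. CONCLUSIONS

The band of the min-max matrix has been treated as a design variable. With at least as many inputs as disturbances it can be reduced to the diagonal, at a bounded loss in average worst-case cost. For generic plants with $m<p\le n$, feedback removes about $n/p$ of the $n/m$ blocks left by dead-beat control, and (1) is the best guarantee. The gains of this second design may be large. The tradeoff between band and cost in that case remains open.

## REFERENCES

[1] T. Alamo, D. Muñoz de la Peña, and E.F. Camacho. An efficient maximization algorithm with implications in min-max predictive control. *IEEE Transactions on Automatic Control*, 53, 2008.

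[2] T. Alamo, D. Muñoz de la Peña, D. Limon, and E.F. Camacho. Constrained min-max predictive control: Modifications of the objective function leading to polynomial complexity. *IEEE Transactions on Automatic Control*, 50(5):710–714, 2005.

[3] G. Schildbach. Robust MPC for large-scale linear systems. arXiv:2510.01794, 2025.

[4] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39:1115–1193, 1984.

[5] H. Kwakernaak. Minimax frequency domain performance and robustness optimization of linear feedback systems. *IEEE Transactions on Automatic Control*, 30:994–1004, 1985.

[6] T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd edition. Birkhäuser, 1995.

[7] T. Alamo, D.R. Ramírez, D. Muñoz de la Peña, and E.F. Camacho. Min-max MPC using a tractable QP problem. *Automatica*, 43:693–700, 2007.

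[8] D.D. Falconer and F.R. Magee. Adaptive channel memory truncation for maximum likelihood sequence estimation. *Bell System Technical Journal*, 52:1541–1562, 1973.

[9] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[10] D.G. Luenberger. Canonical forms for linear multivariable systems. *IEEE Transactions on Automatic Control*, 12:290–293, 1967.

[11] B. Hassibi, A.H. Sayed, and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[12] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2:85–93, 1937.

[13] G. Baggio and A. Ferrante. On the factorization of rational discrete-time spectral densities. *IEEE Transactions on Automatic Control*, 61, 2016. arXiv:1410.0765.

## APPENDIX

*Convergence of Algorithm 1:* This is the standard game argument of [6]. Let $V_j$ be the iterates and $\Sigma_j=\Lambda-D^TV_jD$. As long as $\Sigma_j\succ0$,

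$$|x|^2_{V_{j+1}}=\min_u\max_{w\in\mathbb R^p}\big\{c(x,u)-|w|_\Lambda^2+|Ax+Bu+Dw|^2_{V_j}\big\}.$$

Thus $V_j$ is nondecreasing. Moreover, against any strictly causal strategy, some disturbance sequence makes the payoff $\sum_{k<j}(c(x_k,u_k)-|w_k|^2_\Lambda)$ at least $|x_0|^2_{V_j}$.

By compactness, the given feedback has $\Phi\preceq\Lambda-2\delta I$ for some $\delta>0$. Superpose its response on the LQR trajectory from $x_0$. Use Parseval's identity and $|y+z|^2\le(1+\theta)|y|^2+(1+1/\theta)|z|^2$ with small $\theta$. The payoff of this strategy is then at most $\alpha|x_0|^2-\delta\sum_k|w_k|^2$, with $\alpha$ independent of the horizon. Hence $V_j\preceq\alpha I$.

Next start from $x_0=0$ with arbitrary $w_0$, and let the disturbance play as above for $j$ steps from $x_1=Dw_0$. This gives $|Dw_0|^2_{V_j}-|w_0|^2_\Lambda\le-\delta|w_0|^2$, that is, $\Sigma_j\succeq\delta I$. By induction all iterates are defined. They converge to a fixed point with $V\succeq Q$ and $\Sigma\succeq\delta I$. ■

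*Proof of Property 3(b):* Choose $\omega_1,\dots,\omega_r\in(0,\pi)$, rationally independent together with $2\pi$, so that every point of $[0,\pi]$ is within $\delta$ of one of them. Let $Q=I$ and $R=1$. Identify $\mathbb R^{2r}$ with $\mathbb C^r$, and define $A$ and $D$ by

$$x_{k+1}(t)=\rho e^{\mathrm i\omega_t}x_k(t)+\sqrt2(1-\rho)w_k,\qquad t=1,\dots,r.$$

Under the zero feedback, from $x_0=0$,

$$|x_k|\le\max_{|z|=1}\ \sqrt2(1-\rho)\sum_{j\ge0}\rho^j\Big|\operatorname{Re}\sum_tz_te^{\mathrm i\omega_tj}\Big| .$$

Let $\zeta_t$ be independent and uniform on the unit circle. By Weyl's equidistribution theorem, as $\rho\uparrow1$ the maximized expression tends to

$$\sqrt2\,\mathbb E\Big|\operatorname{Re}\sum_tz_t\zeta_t\Big|=\frac{2\sqrt2}\pi\,\mathbb E\Big|\sum_tz_t\zeta_t\Big|\le\frac{2\sqrt2}\pi .$$

The equality follows from rotation invariance. The convergence is uniform in $z$, because the functions are uniformly Lipschitz. Fix $\rho$ so that the zero feedback has $\gamma\le8/\pi^2+\varepsilon$. Diagonalizing the rotations shows that its symbol $\Phi_A$ satisfies $\Phi_A(e^{\pm\mathrm i\omega_t})\ge1$.

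Take any $B$ such that $b=\max_{|s|=1}\|(I-sA)^{-1}B\|$ is small. Let $X(s)$ and $U(s)$ be the transforms of the responses under an arbitrary feedback. Then

$$\sqrt{\Phi_A(s)}\le|X(s)|+b|U(s)|\le\sqrt{(1+b^2)\Phi(s)} .$$

Suppose that its block band is at most $\ell$. Averaging over random signs gives $\gamma\ge M_0$, so assume $M_0\le1$. Then $|M_j|\le1$, and the derivative of $\Phi(e^{\mathrm i\omega})$ is bounded by $\ell^2$. Hence $\Phi\ge(1+b^2)^{-1}-\ell^2\delta$ on the whole circle. The same bound holds for its mean $M_0$, and it exceeds $1-\varepsilon$ when $\delta$ and $b$ are small. ■
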